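# Estimating the Number of Cliques from Incomplete Data with Optimally Few Neighborhood Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to count the $k$-cliques of a network from neighborhood queries and from samples that omit the edges between randomly hidden vertices. Fotakis, Pittas, and Skoulakis (2021) showed that, under a density assumption, two samples and $O(1/(\epsilon^2\delta))$ queries give error $\epsilon s$ with probability $1-\delta$, where $s$ is the number of stars with $k-1$ leaves. They asked what can be proved with one sample.

For every $k\ge3$ and every fixed number of samples, we determine the optimal number of queries up to constant factors, with no density assumption. At constant confidence and for $s\gg\epsilon^{-2}$, it is $\Theta((\epsilon^{2k}s)^{-1/(k-1)})$ with one sample and $\Theta((\epsilon^{2k-2}s)^{-1/(k-2)})$ with two or more. It drops to zero when $s$ reaches order $\epsilon^{-2k}$ and $\epsilon^{-k}$, respectively. Our upper bounds depend polylogarithmically on $1/\delta$. We also give a deterministic one-sample estimator, which covers edges too, and a one-sample estimator with multiplicative error.

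## 1 Introduction

An incomplete copy of a network is often cheap to obtain, while the true neighborhood of a vertex is expensive. It is then natural to ask how many neighborhoods must be bought to estimate a parameter of the network. We answer this question for clique counts, in the model of (Fotakis, Pittas, and Skoulakis 2021), henceforth FPS.

**Relation to Previous Work and Motivation.** Let $\rho_k$ be the number of $k$-cliques of an $n$-vertex network $G$, and let
$$s=s_{k-1}(G)=\sum_v\binom{d(v)}{k-1}.$$
Theorem 4 of FPS assumes $s\ge n\log^{k-1}n$. It estimates $\rho_k$ within $\epsilon s$, with probability $1-\delta$, from two samples and
$$\Theta\!\left(\frac{k^3(16(2k-1))^{2(k-1)}}{(1-p)^{6(k-1)}\,\epsilon^2\delta}\right)\tag{1}$$
queries, where $p$ is the probability that a vertex is hidden. Their Theorem 3 is the analogue for edges. To our knowledge, these are the best previous bounds in this model, and no lower bound on the number of queries was known when samples are also available.

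FPS use one sample to select the queries and the other to compute the estimate. Using the same sample for both tasks creates a bias, and they leave the one-sample case open.

**Network Samples and Neighborhood Queries: The Model.** The network $G=(V,E)$ is arbitrary, and $p\in(0,1)$ is known. Each vertex independently receives a *state*: *hidden* with probability $p$, and *visible* with probability $r=1-p$. A sample $S$ is $G$ without the edges that have two hidden endpoints. Different samples use independent states. The algorithm sees the samples but not the states. A query to $v$ returns its neighborhood in $G$.

**Notation.** We write $d(v)$ for the degree in $G$. We write $t_v$ and $t_e$ for the numbers of $k$-cliques of $G$ containing a vertex $v$ and an edge $e$. For $Q\subseteq V$, the graph $S^Q$ is $S$ together with all edges of $G$ incident to $Q$. A clique $A$ of $G$ appears in $S^Q$ exactly when at most one vertex of $A\setminus Q$ is hidden. For fixed $Q$, this has probability $\pi_{|A\setminus Q|}$, where
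$$\pi_i=r^i+ipr^{i-1}.$$
We let $L=\ln(e/\delta)$ and $\|X\|_a=(\mathbb E|X|^a)^{1/a}$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$, $p$ and the number of samples. They may change from line to line.

### Our Contributions: Results and Techniques

As a warm-up, Section 2 removes the second sample while keeping the algorithm deterministic and non-adaptive. The case $k=2$, where $s=2|E|$, is edge estimation.

**Theorem 1.** *Let $k\ge2$, $\epsilon,\delta\in(0,1)$ and $q=\lceil(4e/r^3)^{k-1}\epsilon^{-2}\ln(4/\delta)\rceil$. If $s\ge q\,(4\ln(2n/\delta))^{k-1}$, then Algorithm 1 estimates $\rho_k$ within $\epsilon s$, with probability at least $1-\delta$, from one sample and $q$ queries. If we assume instead that $s\ge n\ln^{k-1}n$, then $q\,(4\ln(2e/\delta))^{k-1}$ queries suffice.*

For $k\ge3$, far fewer than $\epsilon^{-2}$ queries are enough when $s$ is large. Given a budget of $q\ge0$ queries, define
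$$z=1+\frac{s}{q+1},\qquad \Phi_1(s,q)=z^{\frac{k-1}{k}},\qquad \Phi_\ell(s,q)=\min\Big\{z^{\frac{k-2}{k-1}},\,s^{\frac{k-2}{k}}\Big\}\quad(\ell\ge2).$$
For $1\le q\le s$ and constant $\delta$, bound (1) corresponds to a squared error of order $sz$. Our main result, proved in Section 3, replaces $z$ by $\Phi_\ell$.

**Theorem 2.** *Let $k\ge3$, $q\ge0$ and $\ell\in\{1,2\}$. On every network, Algorithm 2 uses $\ell$ samples and at most $q$ queries, and returns an unbiased estimate $\hat\rho_k$ with $\mathrm{Var}[\hat\rho_k]\lesssim s\,\Phi_\ell(s,q)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat\rho_k-\rho_k|\le C\,L^{k-1/2}\sqrt{s\,\Phi_\ell(s,q)}.$$

Section 4 shows that both rates are optimal. In particular, a second sample improves the rate and a third does not.

**Theorem 3.** *Let $k\ge3$, $\ell\ge1$ and $s_0\ge C(q+1)$. For every randomized adaptive algorithm with $\ell$ samples and $q$ queries, there is a network with $s_0\le s\le3s_0$ on which the error is at least $c\sqrt{s_0\Phi_\ell(s_0,q)}$ with probability at least $2/5$.*

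**Corollary 1.** *Let $k\ge3$ and $M=C\epsilon^{-2}L^{2k-1}$, and suppose that $s\ge s_0\ge M$. The following numbers of queries suffice for error $\epsilon s$ with probability $1-\delta$. For $\delta=1/3$, they are optimal up to constant factors in the stated ranges.*

| Samples | Queries | Optimal for | No query needed for |
|---|---|---|---|
| $1$ | $\lfloor(M^k/s_0)^{1/(k-1)}\rfloor$ | $C\epsilon^{-2}\le s_0\le c\epsilon^{-2k}$ | $s_0>M^k$ |
| fixed $\ell\ge2$ | $\lfloor(M^{k-1}/s_0)^{1/(k-2)}\rfloor$ | $C\epsilon^{-2}\le s_0\le c\epsilon^{-k}$ | $s_0\ge M^{k/2}$ |

Both query bounds are at most $M$ and decrease with $s_0$. Under the FPS assumption, either $n<M$ and we can query every vertex, or the corollary applies with $s_0=n\ln^{k-1}n$. For example, consider triangles in a network with $s=C\epsilon^{-3}$ wedges. FPS use two samples and order $\epsilon^{-2}$ queries. We use one sample and order $\epsilon^{-3/2}$ queries, or two samples and no query.

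Theorem 2 rests on three observations.

1. A query to a hidden vertex reveals the states of all its neighbors. Knowing the state of a vertex removes its leading contribution to the variance, so one query can serve many vertices.
2. A vertex that lies in many cliques relative to its degree has many neighbors of large degree. Such a vertex is likely to be served in this way.
3. All queries can be selected from the states inside one part of a random partition of $V$. The cliques that avoid this part are then counted without bias.

Algorithm 2 is randomized and asks its queries in two batches. It does not need to know $s$.

The error $\epsilon s$ may be much larger than $\rho_k$. FPS explain this weakness by edges that lie in many cliques. Section 5 shows that, once $\rho_k$ is large, such edges are the only obstacle. Let $\Delta=\max_e t_e$.

**Theorem 4.** *Let $k\ge2$ and $\epsilon,\delta\in(0,1)$.*

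*(a) If $\rho_k\ge C\epsilon^{-2}L^k\big(\Delta+\ln^{k-1}\frac{e}{\epsilon\delta}\big)$, then one sample and $O(L/\epsilon^2)$ queries suffice to estimate $\rho_k$ within $\epsilon\rho_k$ with probability $1-\delta$.*

*For $\delta=1/3$ and $\epsilon\le c$, one-sample algorithms for this task have the following limits.*

*(b) They need $\Omega(\epsilon^{-2})$ queries, even if $\Delta=1$ and $\rho_k$ is arbitrarily large.*

*(c) For all integers $q,D\ge1$, every algorithm with $q$ queries fails on some network with $\Delta=D$ and $\rho_k\ge c\Delta/\epsilon^2$.*

We do not claim that the dependence on $k$ and $p$, or the powers of $L$, are optimal.

### Other Related Work

The closest work after FPS is (Klusowski and Wu 2018). They study the same sampling process on networks of given maximum degree, without queries and mainly with observed states. They introduce signed weights that cancel the covariance of cliques sharing one vertex. Our weights (2) interpolate between theirs and the inverse-probability weights of FPS. Counting from neighborhood queries without a sample is studied in (Tětek and Thorup 2022). The parameter $\Delta$ is standard in triangle sampling, see e.g. (Kallaugher and Price 2017).

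Several of our tools have precedents. Algorithm 1 is a thresholded version of the filtering heuristic in the experiments of FPS. Our use of a random partition is a form of cross-fitting (Chernozhukov et al. 2018), which (Yu, Zhao, and Liu 2026) apply to network experiments. The vertex $h$-index of Section 3 is the lobby index of (Korn, Schubert, and Telcs 2009), and its global version is used for subgraph counting in (Eppstein and Spiro 2012). Our lower bounds combine symmetrization by an independent copy with the antichain argument of (Erdős 1945).

## 2 Estimating Edges and Cliques with One Sample

The vertices of highest degree in the sample form a biased set. After querying them, however, we can keep only those whose true degree reaches a threshold. With high probability, the set that remains depends on the sample only through the threshold.

---
**Algorithm 1** Deterministic Estimator using One Sample.

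**Input:** A sample $S$, a budget $q$ and $\delta$.
**Output:** An estimate of $\rho_k$.

1. Query the $q$ vertices of highest degree in $S$. Let $a$ be the largest degree in $S$ of an unqueried vertex, or $0$ if there is none.
2. Let $\lambda=4\ln(2n/\delta)$, and let $\tau$ be the least power of two exceeding $2\max\{a,\lambda\}/r$.
3. Let $Q$ be the set of queried vertices with $d(v)\ge\tau$.
4. Return the sum of $1/\pi_{|A\setminus Q|}$ over the $k$-cliques $A$ of $S^Q$.

---

*Proof of Theorem 1.* The degree of $v$ in $S$ is at least its number of visible neighbors. By the Chernoff bound, except with probability $ne^{-\lambda/4}=\delta/2$, every vertex with $d(v)\ge2\lambda/r$ has degree at least $rd(v)/2$ in $S$. On this event, every vertex with $d(v)\ge\tau$ has degree greater than $a$ in $S$, so it is queried. Hence $Q=\{v:d(v)\ge\tau\}$.

Let $\theta=(k-1)(s/q)^{1/(k-1)}$. By assumption, $\theta\ge(k-1)\lambda$. If $a\ge k-1$, then
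$$q\Big(\frac a{k-1}\Big)^{k-1}\le q\binom a{k-1}\le s.$$
So $a\le\theta$ in all cases, and $\tau\le4\theta/r$.

List the powers of two that are at most $4\theta/r$ as $\tau_0>\tau_1>\cdots$. Let $F_j$ be the sum in line 4 for the fixed set $\{v:d(v)\ge\tau_j\}$. Then $\mathbb EF_j=\rho_k$. Changing the state of $v$ does not affect $F_j$ if $d(v)\ge\tau_j$. Otherwise it changes $F_j$ by at most $t_v/r^{k-1}$. Since $t_v\le\binom{d(v)}{k-1}$, the squares of these changes sum to at most
$$\frac{\tau_j^{k-1}\,s}{(k-1)!\,r^{2(k-1)}}\le2^{-j}\Big(\frac{4e}{r^3}\Big)^{k-1}\frac{s^2}q\le\frac{2^{-j}\epsilon^2s^2}{\ln(4/\delta)}.$$
For a function of independent variables with coordinate changes at most $c_v$, a deviation of $x$ from the mean has probability at most $2\exp(-2x^2/\sum_vc_v^2)$ (McDiarmid 1989). Therefore
$$\sum_{j\ge0}\mathbb P\big[|F_j-\rho_k|>\epsilon s\big]\le\sum_{j\ge0}2(\delta/4)^{2^{j+1}}\le\delta/2.$$
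On the first event the output is one of the $F_j$, which proves the first claim.

For the second claim, query every vertex and count exactly if $n\le q(4\ln(2e/\delta))^{k-1}$. Otherwise $n\ge3$, so $\ln(2n/\delta)\le\ln n\cdot\ln(2e/\delta)$. Then $s\ge n\ln^{k-1}n\ge q\lambda^{k-1}$, and the first claim applies. ∎

## 3 Estimating the Number of $k$-Cliques with Optimally Few Queries

We first define weights that use a set $Q$ of queried vertices and a disjoint set $K$ of vertices of known state. For a $k$-clique $A$ of $G$, let $j=|A\cap K|$ and $i=|A\setminus(Q\cup K)|$. Set
$$w_A(Q,K)=\begin{cases}0&\text{if $A$ is not a clique of $S^Q$},\\[2pt] r^{-(i+j-1)}&\text{if it is, and a vertex of $A\cap K$ is hidden},\\[2pt] \dfrac{1-jp}{r^j\pi_i}&\text{if it is, and all of $A\cap K$ is visible}.\end{cases}\tag{2}$$
This weight depends only on the states in $A\setminus Q$, and $|w_A|\le kr^{-k}$.

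**Lemma 1.** *Let $k\ge2$. Fix disjoint sets $Q,K$ and a family $\mathcal A$ of $k$-cliques contained in a set $W\subseteq V$. Then $F=\sum_{A\in\mathcal A}w_A(Q,K)$ has mean $|\mathcal A|$. For every $L\ge1$,*
$$\|F-|\mathcal A|\|_{2L}\lesssim L^{k/2}\sigma,\qquad\text{where}\quad\sigma^2=\sum_{v\in W\setminus(Q\cup K)}t_v^2+\sum_{e\subseteq W\setminus Q}t_e^2.$$

*Proof.* Let $v\in A\cap K$. Given that $v$ is hidden, $A$ appears in $S^Q$ with probability $r^{i+j-1}$, so $\mathbb E[w_A\mid v\text{ hidden}]=1$. At most one vertex of $A\cap K$ is hidden when $w_A\ne0$. Hence
$$\mathbb Ew_A=jp+r^j\pi_i\cdot\frac{1-jp}{r^j\pi_i}=1.$$
It follows that also $\mathbb E[w_A\mid v\text{ visible}]=1$.

If $(A\cap A')\setminus Q$ is empty, then $w_A$ and $w_{A'}$ are independent. If it consists of one vertex $v\in K$, they are independent given the state of $v$, with conditional means $1$. In both cases their covariance is zero. Every other pair shares a vertex outside $Q\cup K$ or an edge disjoint from $Q$. There are at most $\sigma^2$ such ordered pairs, so $\mathrm{Var}[F]\lesssim\sigma^2$.

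Finally, $F$ is a polynomial of degree at most $k$ in the independent states. Hypercontractivity (O'Donnell 2014, Theorem 10.21) gives $\|f\|_a\le((a-1)/\min\{p,r\})^{k/2}\|f\|_2$ for every such polynomial $f$ and every $a\ge2$. Apply this to $f=F-|\mathcal A|$. ∎

For the rest of this section, $k\ge3$. Lemma 1 shows that learning the state of $v$ removes the term $t_v^2$. A query to $v$ itself is needed only to remove the terms $t_e^2$. Algorithm 2 spends one batch of queries on each task. States always refer to the first sample $S$.

---
**Algorithm 2** Estimator of the Number of $k$-Cliques using One or Two Samples.

**Input:** A sample $S$, optionally a second sample $S'$, and a budget $q$.
**Output:** An estimate $\hat\rho_k$.

Let $b=\lfloor q/(2k+2)\rfloor$. Assign each vertex independently and uniformly to one of the parts $V_1,\dots,V_{k+1}$. For each $i$, separately:

1. Draw $b$ independent vertices of $V_i$, choosing $u$ with probability proportional to $y_u=\binom{d_{S[V_i]}(u)}{k-1}$. Draw none if all $y_u$ vanish. Query the set $R$ of drawn vertices.
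2. Let $Q$ consist of the $b$ vertices outside $V_i$ with the most $G$-neighbors in $R$, or all of them if there are fewer than $b$. Break ties by a fixed order. Query $Q$.
3. Let $\Gamma$ consist of the edges of $G$ incident to $R$ and, if $S'$ is given, the edges of $S'$. Call $u\in V_i$ a *witness* if some edge of $\Gamma[V_i]$ at $u$ is missing from $S$.
4. Let $K$ be the set of vertices $v\notin V_i\cup Q$ that are joined in $\Gamma$ to a witness $u$. Record $v$ as visible if $uv\in S$, and as hidden otherwise.
5. Let $F_i=\sum_Aw_A(Q,K)$, over the $k$-cliques $A$ of $S^Q$ for which $V_i$ is the first part disjoint from $A$.

Return $\hat\rho_k=\sum_iF_i$.

---

The algorithm makes at most $q$ queries. Every witness is hidden, so the states recorded in line 4 are correct.

Let $h_v$ be the largest integer $h\ge0$ such that $v$ has at least $h$ neighbors of degree at least $h$. Let $U$ be the set of vertices that lie in a $k$-clique. The next lemma bounds the contribution of $v$ to the variance in terms of $h_v$.

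**Lemma 2.** *We have $\sum_{v\in U}d(v)^{k-1}\lesssim s$. For every $v\in U$,*
$$h_v^k\lesssim s,\qquad t_v^2\lesssim d(v)^{k-1}h_v^{k-1},\qquad\sum_{e\ni v}t_e^2\lesssim d(v)^{k-1}h_v^{k-2}.$$

*Proof.* Write $d=d(v)$ and $h=h_v$. For $v\in U$, we have $d\ge h\ge k-1$. The first two bounds follow from $x^{k-1}\lesssim\binom x{k-1}$ for integers $x\ge k-1$, and from $h\binom h{k-1}\le s$.

At most $h$ neighbors of $v$ have degree greater than $h$. So at most $h^{k-1}$ cliques through $v$ use only such neighbors. Each remaining clique through $v$ contains a neighbor of degree at most $h$, and there are at most $dh^{k-2}$ such cliques. Thus $t_v\le2dh^{k-2}$. Since $k\ge3$ and $h\le d$, we get $t_v^2\le4d^{k-1}h^{k-1}$.

The last bound follows from $t_e\le d^{k-2}$ for $e\ni v$ and from $\sum_{e\ni v}t_e=(k-1)t_v$. ∎

The key step is that a vertex with large $h_v$ is unlikely to be missed by the algorithm.

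**Lemma 3 (Covering Lemma).** *Fix an iteration $i$ and a vertex $v\in U$, and let $h=h_v$.*

*(a) $\mathbb P[v\notin V_i\cup Q\cup K]\le Ce^{-ch}+e^{-cbh^k/s}$. With two samples, the second term can be dropped.*

*(b) There is a constant $C_1$ such that, if $bh^{k-1}\ge C_1s$, then $\mathbb P[v\notin V_i\cup Q]\le Ce^{-ch}$.*

*Proof.* In the one-sample case, imagine that $S'$ is generated but withheld. Let $\gamma=pr/(2k+2)$. By increasing $C$, we may assume $\gamma h\ge2k$. Fix a set $T$ of $h$ neighbors of $v$ of degree at least $h$. Let $T'$ consist of the vertices of $T\cap V_i$ that are hidden in $S$ and visible in $S'$. Consider the event that

- $|T'|\ge\gamma h$, and
- every $u\in T$ has at least $\gamma h$ visible neighbors and at least $\gamma h$ hidden neighbors in $V_i$.

These conditions concern $2h+1$ binomial variables, each with mean at least $2\gamma h$. By the Chernoff bound, the event fails with probability at most $(2h+1)e^{-\gamma h/4}\le Ce^{-ch}$.

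Condition on a partition and on states for which the event holds. Then $y_u\gtrsim h^{k-1}$ for $u\in T'$, while $\sum_uy_u\le s$. So each draw in line 1 equals any given $u\in T'$ with probability at least $c_0h^{k-1}/s$, for a constant $c_0>0$.

(a) Every $u\in T'$ is hidden and has a hidden neighbor in $V_i$. If $\Gamma$ contains all edges at $u$, then $u$ is a witness joined to $v$, so $v\in V_i\cup Q\cup K$. With two samples this holds for every $u\in T'$, because $u$ is visible in $S'$. With one sample it holds for $u\in T'\cap R$, and
$$\mathbb P[T'\cap R=\emptyset]\le\exp(-c_0\gamma bh^k/s).$$

(b) If $|T'\cap R|<|T'|/2$, then all draws miss some subset of $T'$ of size at least $|T'|/2$. For large $C_1$, this has probability at most
$$2^{|T'|}\exp\!\Big(-\frac{c_0bh^{k-1}|T'|}{2s}\Big)\le e^{-\gamma h}.$$
Otherwise $v$ has at least $\gamma h/2$ neighbors in $R$. Every vertex with this property has degree at least $\gamma h/2$. The number of such vertices is therefore $O(s/h^{k-1})$, which is at most $b$ for large $C_1$. So $v\in V_i\cup Q$. ∎

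*Proof of Theorem 2.* If $G$ has no $k$-clique, the output is $0$. We may therefore assume $s\ge1$, so that $1\le\Phi_2\le\Phi_1$.

Let $\mathcal A_i$ be the family of $k$-cliques of $G$ for which $V_i$ is the first part they avoid. There are $k+1$ parts, so $\sum_i|\mathcal A_i|=\rho_k$.

Fix $i$. Condition on the partition, the states in $V_i$, the sample $S'$, and the set $R$ of iteration $i$. These determine $Q$, $K$ and $\mathcal A_i$. The distribution of $R$ depends on $S$ only through $S[V_i]$. Hence the states outside $V_i$ remain independent, with their original distribution. Lemma 1 thus applies conditionally, with $W=V\setminus V_i$. It shows that $\mathbb E[F_i-|\mathcal A_i|]=0$, so $\hat\rho_k$ is unbiased. Averaging its moment bound over the conditioning gives
$$\|F_i-|\mathcal A_i|\|_{2L}\lesssim L^{k/2}\|\sigma^2\|_L^{1/2}.\tag{3}$$
By Lemma 2, $\sigma^2\lesssim\sum_{v\in U}d(v)^{k-1}(X_v+Y_v)$, where
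$$X_v=h_v^{k-1}\mathbf 1[v\notin V_i\cup Q\cup K],\qquad Y_v=h_v^{k-2}\mathbf 1[v\notin V_i\cup Q].$$
Write $h=h_v$. Note that $s/b\lesssim z$ if $b\ge1$, and $s\lesssim z$ if $b=0$.

We first bound $X_v$. With two samples, Lemma 3(a) gives
$$\|X_v\|_L\lesssim h^{k-1}e^{-ch/L}\lesssim L^{k-1}.$$
With one sample and $b\ge1$, there is the additional term
$$h^{k-1}e^{-cbh^k/(Ls)}\lesssim(Ls/b)^{(k-1)/k}\lesssim L\Phi_1.$$
With one sample and $b=0$, Lemma 2 gives $X_v\lesssim s^{(k-1)/k}\lesssim\Phi_1$. In every case, $\|X_v\|_L\lesssim L^{k-1}\Phi_\ell$.

We next bound $Y_v$. If $bh^{k-1}\ge C_1s$, Lemma 3(b) gives $\|Y_v\|_L\lesssim h^{k-2}e^{-ch/L}\lesssim L^{k-2}$. Otherwise $h^{k-1}\lesssim z$. Together with $h^k\lesssim s$, this gives $Y_v\lesssim\Phi_2$.

The triangle inequality and Lemma 2 now yield $\|\sigma^2\|_L\lesssim L^{k-1}s\Phi_\ell$. Summing (3) over $i$, we obtain
$$\|\hat\rho_k-\rho_k\|_{2L}\lesssim L^{k-1/2}\sqrt{s\Phi_\ell}\qquad\text{for all }L\ge1.$$
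The case $L=1$ is the variance bound. By Markov's inequality, the error exceeds $e$ times this norm with probability at most $e^{-2L}$. This is less than $\delta$ for $L=\ln(e/\delta)$. ∎

## 4 Lower Bounds on the Number of Queries

We draw $G$ at random and give the algorithm side information that determines its samples. If the algorithm fails with probability at least $2/5$ on this random network, then it does so on some fixed network.

**Lemma 4.** *Suppose that, given the side information, $G$ is determined by independent fair bits, and each query can be answered by exposing a set of bits that depends only on the queried vertex. Call a bit $g$-sensitive if changing it from $0$ to $1$ always increases $\rho_k$ by at least $g>0$. If any $q$ queries leave at least $a\ge4$ such bits unexposed, then the error is at least $g\sqrt a/8$ with conditional probability at least $1/2$.*

*Proof.* Round $a$ up to an integer. Fix the algorithm's coins and the exposed bits, which fixes the output. The other bits are still independent and fair. Fix all of them except $a$ sensitive ones.

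The assignments for which $\rho_k$ lies in a given half-open interval of length $g$ form an antichain in $\{0,1\}^a$. By Sperner's theorem, they have probability at most $\binom a{\lfloor a/2\rfloor}2^{-a}\le a^{-1/2}$. The values at distance less than $g\sqrt a/8$ from the output are covered by $\lceil\sqrt a/4\rceil\le\sqrt a/2$ such intervals. ∎

**The Swapping Construction.** Start with a disjoint union of fixed graphs, called blocks. Let $H$ and $H'$ be independent random sets, each containing every vertex independently with probability $p$. Obtain $G$ by deleting the edges inside $H'$, and use $H$ as the hidden set.

Exchanging $H$ and $H'$ within a block does not change the sample. As side information, reveal the unordered pair $\{H\cap B,H'\cap B\}$ for each block $B$. One independent fair bit per block remains, saying which member of the pair belongs to $H'$. We label it so that the value $1$ gives at least as many cliques as the value $0$. Each query exposes at most one bit.

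*Proof of Theorem 3.* Both constructions below have at most $s_0$ stars with $k-1$ leaves. We add a fixed disjoint star whose degree $D$ satisfies $s_0\le\binom D{k-1}\le2s_0$, and we reveal its states. This adds no $k$-clique and ensures $s_0\le s\le3s_0$. The assumption $s_0\ge C(q+1)$ makes the parameter $d$ below larger than any required constant.

*One sample.* Apply the swapping construction to $N=10(q+1)$ cliques of order $d=\lfloor(s_0/N)^{1/k}\rfloor$. Let $f(x)$ be the number of $k$-cliques left in a block after deleting the edges inside a set of size $x$. Adding a vertex to this set destroys the cliques that contain the new vertex and exactly one old one. Hence
$$f(x)-f(x+1)=x\binom{d-x-1}{k-2}\gtrsim d^{k-1}\qquad\text{for }\frac{pd}2\le x\le\frac{(1+p)d}2.$$
The sizes $|H\cap B|$ and $|H'\cap B|$ are independent binomials with point probabilities $O(d^{-1/2})$. With probability at least $0.9$, both lie in the range above and they differ by at least $c\sqrt d$. The bit of the block is then $g$-sensitive, with $g\asymp d^{k-1/2}$.

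By Markov's inequality, with probability at least $0.8$, at least $N/2$ bits are sensitive. Then at least $4(q+1)$ of them stay unexposed. By Lemma 4, with probability at least $2/5$, the squared error is at least a constant times
$$(q+1)\,d^{2k-1}\asymp s_0d^{k-1}\asymp s_0\Phi_1(s_0,q).$$

*At least two samples.* For a small constant $c_1$, let
$$d=\Big\lfloor c_1\min\Big\{\Big(\frac{s_0}{q+1}\Big)^{1/(k-1)},\,s_0^{1/k}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\frac{s_0}{(2d)^k}\Big\rfloor\ge1.$$
Since $Nd\ge s_0/(2^{k+1}d^{k-1})$, we can choose $c_1$ so that $p^\ell Nd\ge4(q+1)$.

Take $N$ disjoint blocks. Each consists of a clique of order $d$, completely joined to $d$ further vertices, which we call *outer*. Each pair of outer vertices in the same block is an edge according to an independent fair bit. Every such bit is $\binom d{k-2}$-sensitive.

Call an outer vertex *dark* if it is hidden in all $\ell$ samples. Reveal all states, and all bits except those joining two dark vertices. This determines the samples. A query exposes only bits incident to the queried vertex.

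With probability at least $0.8$, there are at least $p^\ell Nd/2$ dark vertices. Then at least $p^\ell Nd/4$ of them stay unqueried. By convexity, these span $\Omega(Nd^2)$ pairs within blocks. By Lemma 4, with probability at least $2/5$, the squared error is at least a constant times
$$Nd^2\cdot d^{2k-4}\asymp s_0d^{k-2}\asymp s_0\Phi_\ell(s_0,q).\qquad∎$$

These networks have $O(s_0/d^{k-1}+s_0^{1/(k-1)})$ vertices. They therefore also satisfy the FPS density assumption once $s_0/(q+1)\ge C\log^ks_0$.

*Proof of Corollary 1.* By Theorem 2, it suffices to have $\Phi_\ell(s,q)\le2s/M$. The two budgets in the table give $z\le2(s/M)^{k/(k-1)}$ and $z\le2(s/M)^{(k-1)/(k-2)}$, respectively, as required. If $s\ge M^{k/2}$, then $\Phi_2\le s^{(k-2)/k}\le s/M$ for every $q$.

For optimality, let $q_0=(\epsilon^{2k}s_0)^{-1/(k-1)}$ if $\ell=1$, and $q_0=(\epsilon^{2k-2}s_0)^{-1/(k-2)}$ if $\ell\ge2$. In the stated ranges, $q_0$ exceeds a large constant and $q_0\le\epsilon^{-2}\le s_0/C$. Let $q+1\le\eta q_0$ with $\eta<1$. Then
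$$\frac{\Phi_1(s_0,q)}{\epsilon^2s_0}\ge\eta^{-\frac{k-1}k},\qquad\frac{\Phi_\ell(s_0,q)}{\epsilon^2s_0}\ge\min\Big\{\eta^{-\frac{k-2}{k-1}},\,(\epsilon^ks_0)^{-2/k}\Big\}\quad(\ell\ge2).$$
If $\eta$ and the constant $c$ in the table are small enough, the error in Theorem 3 exceeds $3\epsilon s_0\ge\epsilon s$. ∎

## 5 Estimating the Number of $k$-Cliques with Multiplicative Error

Here we spend the queries on random cliques of the sample, in order to estimate their average weight.

---
**Algorithm 3** Estimator with Multiplicative Error using One Sample.

**Input:** A sample $S$, and $\epsilon,\delta$.
**Output:** An estimate of $\rho_k$.

1. If $S$ has no $k$-clique, return $0$. Otherwise draw $\lceil CL/\epsilon^2\rceil$ independent uniform $k$-cliques of $S$ and query all their vertices.
2. Let $\tau=p^{-1}\ln(C/(\epsilon\delta))$ and $K=\{v:d(v)\ge\tau\}$. Declare $v\in K$ hidden if its degree in $S$ is less than $d(v)$, and visible otherwise.
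3. Let $\tilde w_A$ be $w_A(\emptyset,K)$ evaluated with the declared states. Return the number of $k$-cliques of $S$ times the average of $\tilde w_A$ over the drawn cliques.

---

The algorithm evaluates line 2 only for queried vertices. In the analysis, we apply it to all vertices.

*Proof of Theorem 4.* (a) Let $F$ and $\tilde F$ be the sums of $w_A(\emptyset,K)$ and of $\tilde w_A$ over all $k$-cliques of $S$. We bound three errors by $\epsilon\rho_k/3$, each with failure probability at most $\delta/3$.

First, the weights are bounded by a constant, and $S$ has at most $\rho_k$ cliques. Hoeffding's inequality, applied conditionally on $S$, bounds the difference between the output and $\tilde F$.

Second, the declared state of $v\in K$ can be wrong only if $v$ has no hidden neighbor. This has probability at most $e^{-p\tau}$. Hence $\mathbb E|\tilde F-F|\lesssim\rho_ke^{-p\tau}$, and Markov's inequality bounds $|\tilde F-F|$.

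Third, $K$ is a fixed set, and $t_v\le\tau^{k-1}$ for $v\notin K$. Also, $\sum_vt_v=k\rho_k$ and $\sum_et_e=\binom k2\rho_k$. Lemma 1 therefore gives
$$\|F-\rho_k\|_{2L}\lesssim L^{k/2}\sqrt{\rho_k(\tau^{k-1}+\Delta)}.$$
The assumption on $\rho_k$ and Markov's inequality bound $|F-\rho_k|$.

(b) Apply the swapping construction to $N=\lfloor c_2/\epsilon^2\rfloor$ blocks, for a small constant $c_2$. Each block is a center joined to $D$ disjoint cliques of order $k-1$, so $\Delta\le1$. After deleting the edges inside a random set, the clique count of a block has distribution $\mathrm{Bin}(D,r^{k-1})$ if the center is in the set, and $\mathrm{Bin}(D,\pi_{k-1})$ otherwise.

Let $\beta=\pi_{k-1}-r^{k-1}>0$. For small $\epsilon$ and all large $D$, the following hold together with probability at least $0.8$:

- all $2N$ counts, for $H$ and for $H'$, are within $D\min\{\beta,r^{k-1}\}/4$ of these binomial means;
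- at least $prN$ centers lie in exactly one of $H$ and $H'$.

This event is determined by the side information. On it, $\rho_k\ge r^{k-1}ND/2$, and at least $prN$ bits are $(\beta D/2)$-sensitive. If $q\le prN/2$, Lemma 4 gives error $\Omega(D\sqrt N)$ with conditional probability at least $1/2$. For small $c_2$, this exceeds $\epsilon ND\ge\epsilon\rho_k$.

(c) A gadget consists of two vertices, each joined to all vertices of $D$ disjoint cliques of order $k-2$. Call the pair of these two vertices the *spine*. For $k\ge3$, the gadget has $D$ cliques of order $k$ if its spine is an edge, and none otherwise. For $k=2$, every network with an edge has $\Delta=1$, so the statement is read with $D=1$, and the gadget is just the spine.

Take $N$ disjoint gadgets. Make each spine an edge independently with probability $\mu/N$, where $\mu=(p/(10\epsilon))^2$. Let $J$ be the number of spines present, so that $\rho_k=JD$. For small $\epsilon$, Chebyshev's inequality gives $\mu/2\le J\le2\mu$ with probability at least $0.9$.

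Reveal all states and all spines with a visible endpoint. Given this information and the answers to $q$ queries, $J$ is a known number plus a $\mathrm{Bin}(N',\mu/N)$ variable. Here $N'$ counts the spines with two hidden, unqueried endpoints. As $N\to\infty$, we have $N'/N\to p^2$ in probability. So this binomial approaches, in total variation, a Poisson distribution with mean $p^2\mu$, whose point probabilities are at most $1/(p\sqrt\mu)$.

Any output is correct for at most $4\epsilon\mu+1$ values $J\le2\mu$. Thus the probability that $J\le2\mu$ and the output is correct is at most
$$\frac{4\epsilon\mu+1}{p\sqrt\mu}+o(1)=\frac25+\frac{10\epsilon}{p^2}+o(1)\le\frac12.$$
With probability at least $2/5$, the algorithm therefore fails on a network with $\Delta=D$ and $\rho_k\ge\mu D/2$. Hence it fails with probability at least $2/5$ on some fixed such network. ∎
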